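\documentclass[aps,prb,preprint,eqsecnum,amsmath,amssymb]{revtex4-2}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Brownian motion ensembles and polynomial interpolation:\\
A short derivation of the transmission eigenvalue correlations\\
of coupled billiards and disordered wires in the unitary class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frahm and Pichard found all correlation functions of the transmission
eigenvalues in two Brownian motion ensembles with broken time reversal
symmetry and $N$ channels in each lead. One describes two coupled chaotic
cavities and the other a disordered wire. We give a single short proof for
both. It rests on a family of observables, determinants of interpolation
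maps, which is preserved by the time evolution and by multiplication with
product statistics. The kernel appears directly as the operator of
polynomial interpolation at the initial eigenvalues, conjugated by the one
channel heat flow. The proof needs no joint probability density, no limit of
coinciding initial points and no biorthogonalization. It holds for every
finite $N$, positive time and fixed initial configuration. We recover the
two explicit kernels, the two-time density correlation and the first two
moments of the conductance. For the wire these moments tend, as $N\to\infty$
at fixed ratio of length to localization length, to the known expressions of
the non linear $\sigma$-model.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random matrix theory describes a phase coherent conductor with $N$ channels
in each lead through its transmission eigenvalues $T_1,\ldots,T_N$, whose
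sum is the conductance $g$ \cite{review}. When the conductor depends on a
parameter, the simplest models let the underlying matrix perform a Brownian
motion. We consider two such models, always without time reversal symmetry
($\beta=2$).

In the $S$--Brownian motion ensemble of Dyson \cite{dyson}, the scattering
matrix diffuses on the unitary group. Started at $T_i=0$, it models the
opening of a contact between two chaotic cavities, which is a crossover from
two circular unitary ensembles (CUE) to one. In the $M$--Brownian motion
ensemble of Dorokhov and of Mello, Pereyra and Kumar \cite{dmpk}, the
transfer matrix diffuses. Started at $T_i=1$, it models a disordered wire of
growing length.

The central result of Frahm and Pichard \cite{fp} (for the wire see also
Ref.~\cite{frahm}) is that, in both ensembles, every $m$-point correlation
function is an $m\times m$ determinant of an explicit kernel. Building on
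Beenakker and Rejaei \cite{br}, they map the Fokker--Planck equation to a
Schr\"odinger equation and construct its $N$-fermion Green's function. They
let the $N$ initial points coalesce, which is a limit of the form $0/0$.
They then bring the resulting joint density into biorthogonal form and
integrate out variables with the theorem of Dyson and Mehta \cite{mehta}.

The later treatments known to us also begin with an $N$-particle law. Dheer,
Kumar and Bandyopadhyay \cite{dkb} follow the same steps for unequal leads.
Wang and Wolfs \cite{ww} start from the joint density of the wire and
construct another biorthogonal system. The work closest to ours concerns
non-colliding diffusions. For Brownian and squared Bessel particles, Katori
and Tanemura \cite{kt} and Katori \cite{katori} express the kernel through
the Lagrange polynomials of the initial points. Katori's proof passes
through an $h$-transform and a combinatorial expansion of determinantal
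martingales, with multiple initial points treated afterwards. Assiotis
\cite{assiotis} proves determinantal space-time correlations for general
quadratic diffusion coefficients and initial points in the open interval. He
starts from the Karlin--McGregor density \cite{km} and runs the one particle
flow backwards on polynomials.

We borrow interpolation and the backward flow from these authors, but use
them to evolve observables. Let $A$ be the one channel generator and
$\Pi_\bb$ the interpolation at the initial points by polynomials of degree
less than $N$. In suitable variables $y_i$ we show that, for smooth $f$ with
polynomially bounded derivatives,
\begin{equation}
\Big\langle\prod_{i=1}^N f(y_i(t))\Big\rangle
=\det\big(e^{-tA}\,\Pi_\bb\,e^{tA}f\big),
\label{intro}
\end{equation}
where the determinant is taken on that $N$-dimensional space of polynomials.
The proof is the product rule for $A$, and the correlation functions follow
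by expanding in $f-1$. Coinciding initial points require no separate
argument, since $\Pi_\bb$ is then a Taylor polynomial.

The cancellation in the product rule is the one that makes the fermions of
Ref.~\cite{br} free. Quotients of a determinant by a Vandermonde determinant
occur in this geometry as the spherical functions of Berezin and Karpelevich
\cite{bk}. Closed evolution equations for averages of characteristic
polynomials or their ratios were used in Refs.~\cite{rejaei,voit}, and
reading correlation functions off a generating determinant is the method of
Tracy and Widom \cite{tw}. Our contribution is the direct proof of
Eq.~(\ref{intro}) and the shortening which it brings. The final formulas are
those of Ref.~\cite{fp}.

Section~\ref{sec:main} defines the ensembles and proves the general theorem,
Eqs.~(\ref{Rm}), (\ref{K0}) and (\ref{R11}). Section~\ref{sec:dots} gives
the kernel and the conductance moments of the cavities, and
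Section~\ref{sec:wire} those of the wire. Section~\ref{sec:summary} compares
the derivations. The Appendix obtains the evolution equation from the two
matrix models.

\section{$S$-- and $M$--Brownian motion ensembles for the transmission
eigenvalues}
\label{sec:main}

\subsection{Variables, Fokker--Planck equation and one channel flow}

A sign $\sigma$ distinguishes the two ensembles:
\begin{equation}
\begin{array}{llll}
S: & \sigma=-1,\quad & y_i=T_i, & I=[0,1],\\
M: & \sigma=+1, & y_i=(1-T_i)/T_i,\quad & I=[0,\infty).
\end{array}
\end{equation}
We write $\yy=(y_1,\ldots,y_N)$ and fix an initial configuration
$\yy(0)=\bb\in I^N$. Both physical problems have $\bb=0$. The time is
normalized as in Ref.~\cite{fp}: the diffusion constant of $S$ is $4$, and
$t=L/(4Nl)$ for a wire of length $L$ and mean free path $l$. Put
\begin{equation}
a(y)=4y(1+\sigma y),\qquad A=\partial_y\,a(y)\,\partial_y,\qquad
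\Delta(\yy)=\prod_{i<j}(y_j-y_i).
\end{equation}
Both Fokker--Planck equations read
$\partial_tp=\sum_i\partial_i[a(y_i)\Delta^2\partial_i(p/\Delta^2)]$. The
adjoint operator is
\begin{equation}
\LL F=\sum_i\Big(A_iF+2a(y_i)\frac{\partial_i\Delta}{\Delta}\partial_iF\Big)
=\sum_iA_iF+2\sum_{i<j}
\frac{a(y_i)\partial_iF-a(y_j)\partial_jF}{y_i-y_j},
\label{gen}
\end{equation}
where $A_i$ acts on $y_i$. If $F$ is smooth and symmetric, the last
numerator vanishes at $y_i=y_j$, so that $\LL F$ is smooth on all of $I^N$.
We use the Fokker--Planck equation in the form
\begin{equation}
\frac{d}{dt}\av{F(t,\yy(t))}=\av{(\partial_t+\LL)F(t,\yy(t))}.
\label{evol}
\end{equation}
Here $F$ is any smooth function, symmetric in $\yy$, such that $F$ and
$(\partial_t+\LL)F$ are bounded by a polynomial in $\yy$ on the time
interval considered. The Appendix derives Eq.~(\ref{evol}) for every initial
matrix.

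Let $\PP$ be the space of polynomials of degree less than $N$. By Legendre's
equation,
\begin{equation}
q_n(y)=P_n(1+2\sigma y)\quad\text{satisfies}\quad
Aq_n=\alpha_nq_n,\quad \alpha_n=4\sigma n(n+1),\quad q_n(0)=1.
\end{equation}
The $q_n$ with $n<N$ are a basis of $\PP$, and on $\PP$ the operator
$e^{tA}$ is defined for both signs of $t$.

Let $\CC$ be the space of smooth functions on $I$ whose derivatives of all
orders $\ge0$ are polynomially bounded. On $\CC$ we need $e^{tA}$ only for
$t\ge0$. The operator $A$ is the radial Laplacian of a sphere ($y=\sin^2r$)
or of a hyperbolic plane ($y=\sinh^2r$), and we use the following classical
facts about these two heat equations \cite{chavel}. The kernel $G_t(y,y')$
of $e^{tA}$ is smooth for $t>0$. For $f\in\CC$, the function $u=e^{tA}f$ is
smooth on $[0,\infty)\times I$ and $\partial_tu=Au=e^{tA}Af$. By the
Gaussian decay of the heat kernel in $r$, all $A^mu$ are polynomially
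bounded, locally uniformly in $t$. It follows that $u\in\CC$, with locally
uniform bounds. This is clear for $\sigma=-1$. For $\sigma=1$ it follows by
induction on the order of the derivative from
$4(1+y)u'(y)=\int_0^1(Au)(sy)\,ds$.

\subsection{Solution for an arbitrary initial configuration}
\label{sec:key}

For $f\in\CC$, let $\Pi_\yy f\in\PP$ interpolate $f$ at $y_1,\ldots,y_N$,
with derivatives matched at repeated points. It is symmetric in $\yy$.
Newton's formula in the Hermite--Genocchi form \cite{deboor},
\begin{equation}
(\Pi_\yy f)(z)=\sum_{m=1}^N\ \prod_{i<m}(z-y_i)
\int_{\theta_i\ge0,\ \theta_1+\cdots+\theta_m=1}
f^{(m-1)}\Big(\sum_{i\le m}\theta_iy_i\Big)\,d\theta_2\cdots d\theta_m,
\label{newton}
\end{equation}
shows that its coefficients are smooth and polynomially bounded on all of
$I^N$.

To a linear map $B:\PP\to\CC$ we attach the observable
\begin{equation}
F_B(\yy)=\det(\Pi_\yy B)
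=\frac{\det[(Bq_n)(y_i)]}{\det[q_n(y_i)]}.
\label{FB}
\end{equation}
Determinants and traces of operators are always taken on $\PP$. The first
expression is the definition, and it is smooth everywhere. The second, in
which $0\le n<N$ and $1\le i\le N$, holds for distinct $y_i$, because
$\Pi_\yy Bq_n$ and $Bq_n$ agree at these points. Let $f\in\CC$ also denote
multiplication by $f$. The observables obey two rules:
\begin{align}
\prod_if(y_i)\cdot F_B(\yy)&=F_{fB}(\yy),\label{rule1}\\
\av{F_B(\yy(t))}&=F_{B_t}(\bb),\qquad B_t=e^{tA}Be^{-tA}.\label{rule2}
\end{align}

The first rule follows from the quotient in Eq.~(\ref{FB}) and continuity.
For the second, put $c=\sum_{n<N}\alpha_n$ and $\mathcal A=\sum_iA_i-c$. The
denominator in Eq.~(\ref{FB}) is a nonzero multiple of $\Delta$, and each
term of its expansion is annihilated by $\mathcal A$. Hence
$\mathcal A\Delta=0$, and the product rule gives
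\begin{equation}
\mathcal A(\Delta F)=\Delta\,\LL F.
\label{product}
\end{equation}
The numerator of $F_{B_s}$ is $D=e^{-cs}\det[(e^{sA}Bq_n)(y_i)]$, and each
term of its expansion satisfies $\partial_sD=\mathcal AD$. By
Eq.~(\ref{product}), $\partial_sF_{B_s}=\LL F_{B_s}$ for distinct $y_i$, and
therefore everywhere. Equation~(\ref{evol}) now says that
$\av{F_{B_{t-s}}(\yy(s))}$ is constant for $0\le s\le t$. Its values at
$s=t$ and $s=0$ are the two sides of Eq.~(\ref{rule2}).

The inclusion of $\PP$ in $\CC$ has $F_B=1$. Applying the two rules in turn
and moving the last factor $e^{-tA}$ to the front of the determinant, we
obtain
\begin{equation}
\Big\langle\prod_if(y_i(t))\Big\rangle=\det(K_{t,t}f),\qquad
K_{s,t}=e^{-sA}\,\Pi_\bb\,e^{tA}.
\label{master}
\end{equation}
This is Eq.~(\ref{intro}).

\subsection{Correlation functions and their parametric dependence}
\label{sec:corr}

The correlation functions $R_m$, of total mass $N!/(N-m)!$, are the
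symmetric measures defined by
\begin{equation}
\Big\langle\prod_i\big(1+u\phi(y_i(t))\big)\Big\rangle
=1+\sum_{m=1}^N\frac{u^m}{m!}\int R_m(y_1,\ldots,y_m;t)
\prod_{i\le m}\phi(y_i)\,dy_i.
\end{equation}
By polarization it suffices to take smooth $\phi$ of compact support in $I$.
For $t>0$, expand $\Pi_\bb G_t(\cdot,y')=\sum_{n<N}h_n(y',t)\,q_n$. Then
$K_{s,t}$ has the integral kernel
\begin{equation}
K_{s,t}(y,y')=\sum_{n<N}e^{-\alpha_ns}q_n(y)\,h_n(y',t).
\label{kernel}
\end{equation}
Since $K_{t,t}$ is the identity on $\PP$, the right side of
Eq.~(\ref{master}) for $f=1+u\phi$ is $\det(1+uK_{t,t}\phi)$. Its
coefficient of $u^m/m!$ is the sum of principal minors
\[
\sum_{n_1,\ldots,n_m<N}
\det\Big[\int e^{-\alpha_{n_i}t}h_{n_i}\,\phi\,q_{n_j}\,dy\Big]_{i,j\le m}
=\int\det[K_{t,t}(y_i,y_j)]\prod_{i\le m}\phi(y_i)\,dy_i.
\]
To see the equality, call the integration variable in row $i$ by the name
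$y_i$, move the factor $e^{-\alpha_{n_i}t}h_{n_i}(y_i,t)$ from row $i$ to
column $i$, and sum within each column. Therefore
\begin{equation}
R_m(y_1,\ldots,y_m;t)=\det[K_{t,t}(y_i,y_j)]_{i,j\le m}.
\label{Rm}
\end{equation}

For $\bb=0$, $\Pi_0f$ is the Taylor polynomial of $f$ at the origin. With
the Lagrange polynomials of the eigenvalues of $A$, which also appear in
Refs.~\cite{fp,frahm}, it is
\begin{equation}
\Pi_0f=\sum_{n<N}\big(L_n(A)f\big)(0)\,q_n,\qquad
L_n(\alpha)=\prod_{l<N,\ l\ne n}\frac{\alpha-\alpha_l}{\alpha_n-\alpha_l}.
\label{taylor}
\end{equation}
Indeed, both sides reproduce $q_0,\ldots,q_{N-1}$. Both vanish if $f$ has a
zero of order $N$ at the origin, because $L_n$ has degree $N-1$ and $A$
lowers the order of such a zero by at most one. These two kinds of functions
span $\CC$. Since $G_t$ solves the heat equation, Eq.~(\ref{kernel}) becomes
\begin{equation}
K_{s,t}(y,y')=\sum_{n<N}e^{-\alpha_ns}q_n(y)\,L_n(\partial_t)\,G_t(0,y')
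\qquad(\bb=0).
\label{K0}
\end{equation}

For the parametric correlations let $t'=t+\tau>t>0$. The matrix process is
Markovian. We condition on the matrix at time $t$ and use the rules
(\ref{rule1}), (\ref{rule2}) twice, which gives
\begin{equation}
\Big\langle\prod_if_1(y_i(t))\,f_2(y_i(t'))\Big\rangle
=\det\big(K_{t',t}\,f_1\,e^{\tau A}f_2\big).
\end{equation}
Take $f_1=1+u\phi$ and $f_2=1+v\chi$. On the left, the coefficient of $uv$
is $\av{\sum_{i,j}\phi(y_i(t))\chi(y_j(t'))}$, which defines the two-time
density $R_{1,1}$. On the right, the operator is $1+uU+vV+uvW$, with
\[
U=K_{t',t}\,\phi\,e^{\tau A},\qquad V=K_{t',t'}\,\chi,\qquad
W=K_{t',t}\,\phi\,e^{\tau A}\chi.
\]
The coefficient of $uv$ in its determinant is $\tr U\tr V+\tr(W-UV)$. Here
$\tr U=\tr(K_{t,t}\phi)$ and
$W-UV=K_{t',t}\,\phi\,(e^{\tau A}-K_{t,t'})\,\chi$. Writing the traces as
integrals, we get
\begin{equation}
R_{1,1}(y,t;y',t')=R_1(y;t)R_1(y';t')
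+\big[G_\tau(y,y')-K_{t,t'}(y,y')\big]K_{t',t}(y',y).
\label{R11}
\end{equation}
We have proved the following statement.

\medskip
\noindent\textbf{Theorem.} \emph{Consider the $S$-- or the $M$--Brownian
motion ensemble with $\beta=2$ and $N\ge1$ channels in each lead, started
from any $\bb\in I^N$. Let $K_{s,t}(y,y')$ be the kernel of
$e^{-sA}\Pi_\bb e^{tA}$. For $t>0$ and $1\le m\le N$, the $m$-point
correlation function is given by Eq.~(\ref{Rm}). For $t'>t>0$, the two-time
density is given by Eq.~(\ref{R11}). For $\bb=0$, the kernel is given by
Eq.~(\ref{K0}).}
\medskip

The joint density is the special case $p=R_N/N!$. By Eq.~(\ref{kernel}),
$R_N=e^{-ct}\det[q_n(y_i)]\det[h_n(y_i,t)]$. For distinct $b_i$, and for
$\bb=0$, this gives respectively
\begin{equation}
p=\frac{e^{-ct}}{N!}\frac{\Delta(\yy)}{\Delta(\bb)}\det[G_t(b_i,y_j)],
\qquad
p\propto\Delta(\yy)\det[\partial_t^{\,n}G_t(0,y_j)].
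\end{equation}
These are the Green's function and the densities of Refs.~\cite{br,fp}.

\section{Application to two coupled chaotic dots}
\label{sec:dots}

\subsection{Kernel of the crossover from two CUEs to one}

Let $\sigma=-1$ and $\bb=0$. The heat kernel is the Legendre series
$G_t(y,y')=\sum_{j\ge0}(2j+1)q_j(y)q_j(y')e^{\alpha_jt}$. Since
$L_n(\alpha_j)=\delta_{nj}$ for $j<N$, Eq.~(\ref{K0}) reads
\begin{align}
K_{t,t}(y,y')&=\sum_{n<N}(2n+1)q_n(y)q_n(y')
+\sum_{n<N\le j}(2j+1)L_n(\alpha_j)\,q_n(y)q_j(y')\,
e^{(\alpha_j-\alpha_n)t},\label{KS}\\
L_n(\alpha_j)&=\prod_{l<N,\ l\ne n}\frac{(j-l)(j+l+1)}{(n-l)(n+l+1)}.
\end{align}
In the variables $x=1-2y$, with the Jacobian $1/2$, this is the crossover
kernel of Ref.~\cite{fp}. As $t\to\infty$ at fixed $\tau>0$, the terms with
$j\ge N$ drop out of $K_{t,t'}$ and $K_{t',t}$. The connected part of
Eq.~(\ref{R11}) then tends to the stationary parametric correlation of
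Ref.~\cite{fp},
\begin{equation}
\sum_{j\ge N}(2j+1)q_j(y)q_j(y')e^{\alpha_j\tau}
\sum_{n<N}(2n+1)q_n(y)q_n(y')e^{-\alpha_n\tau}.
\end{equation}

\subsection{Average and autocorrelation of the conductance}

The first two moments follow directly from Eq.~(\ref{evol}). Put
$x_i=1-2y_i$, $X=\sum_ix_i=N-2g$ and $Y=\sum_ix_i^2$. In these variables
Eq.~(\ref{gen}) keeps its form, with $a=4(1-x^2)$, and gives
\[
\LL X=-8NX,\qquad \LL X^2=8N-16NX^2-8Y,\qquad \LL Y=8N^2-16NY-8X^2.
\]
Thus $\LL(X^2\pm Y)=8N(1\pm N)-8(2N\pm1)(X^2\pm Y)$. Starting from $X=Y=N$,
we find
\[
\av X=Ne^{-8Nt},\qquad
\av{X^2\pm Y}=\frac{N(1\pm N)+2N^2(N\pm1)\,e^{-8(2N\pm1)t}}{2N\pm1}.
\]
Moreover, the conditional mean of $X(t+\tau)$ given the past up to $t$ is
$e^{-8N\tau}X(t)$. With $\delta g=g-\av g$, it follows that
\begin{align}
\av{g(t)}&=\frac N2\big(1-e^{-8Nt}\big),\\
\av{\delta g(t)\,\delta g(t+\tau)}&=\frac{N^2}{4}e^{-8N\tau}
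\Big\{\frac1{4N^2-1}+\sum_\pm\frac{N\pm1}{2N\pm1}e^{-8(2N\pm1)t}
-e^{-16Nt}\Big\}.
\end{align}

\section{Application to disordered wires}
\label{sec:wire}

\subsection{Kernel for arbitrary length}

Let $\sigma=1$ and $\bb=0$. The heat kernel of the hyperbolic plane has the
classical Mehler--Fock representation \cite{chavel}
\begin{equation}
G_t(0,y)=\int_0^\infty d\mu(k)\,\psi_k(y)\,e^{-(1+k^2)t},
\end{equation}
where $d\mu(k)=\frac k2\tanh\frac{\pi k}2\,dk$ and
$\psi_k(y)=P_{(ik-1)/2}(1+2y)$. With $E_n(k)=(2n+1)^2+k^2$, Eq.~(\ref{K0})
is the kernel of Refs.~\cite{fp,frahm},
\begin{equation}
K_{t,t}(y,y')=\sum_{n<N}P_n(1+2y)\int_0^\infty d\mu(k)\,
L_n(-1-k^2)\,\psi_k(y')\,e^{-E_n(k)t}.
\label{KM}
\end{equation}

\subsection{Conductance and agreement with the non linear $\sigma$-model}

Now $g=\sum_iT(y_i)$, where $T(y)=1/(1+y)$ belongs to $\CC$. The evaluation
of its moments follows Ref.~\cite{fp}. By Eq.~(\ref{master}) with $f=1+uT$,
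we have $\av g=\tr(K_{t,t}T)$. Since $q_n(-1)=(-1)^n$, the function $Tq_n$
is $(-1)^nT$ plus a polynomial of degree less than $n$. That polynomial is
fixed by $K_{t,t}$ and does not contribute to the trace. By
Eq.~(\ref{taylor}),
\begin{equation}
\av g=\sum_{n<N}(-1)^ne^{-\alpha_nt}L_n(\partial_t)\,w(t),
\qquad w(t)=(e^{tA}T)(0).
\label{gw}
\end{equation}
Here $w$ is the mean conductance of a single channel.

Put $z=(1+ik)/2$ and $v=y/(1+y)$. Pfaff's transformation gives
$\psi_k=(1-v)^z\,{}_2F_1(z,z;1;v)$, and $T\,dy=dv/(1-v)$. Termwise
integration and Gauss's summation formula yield
\begin{equation}
\int_0^\infty\psi_kT\,dy=z^{-1}\,{}_2F_1(z,z;z+1;1)=|\Gamma(z)|^2.
\end{equation}
The integral of the modulus of the $j$th term is $O(j^{-3/2})$, which
justifies the first step. As $|\psi_k|\le\psi_0$, Fubini's theorem gives
$w(t)=\int d\mu(k)\,|\Gamma(z)|^2e^{-(1+k^2)t}$ for $t>0$. Next,
\[
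(-1)^nL_n(-1-k^2)=\frac{2n+1}{(N-1-n)!\,(N+n)!}\prod_{l<N,\ l\ne n}|l+z|^2,
\qquad |n+z|^2=\tfrac14E_n(k).
\]
Inserting this in Eq.~(\ref{gw}), we obtain
\begin{align}
\av g&=4\sum_{n<N}\int_0^\infty d\mu(k)\,\frac{2n+1}{E_n(k)}\,
\gamma_{Nn}(k)\,e^{-E_n(k)t},\label{g1}\\
\gamma_{Nn}(k)&=\frac{|\Gamma(N+z)|^2}{\Gamma(N-n)\,\Gamma(N+n+1)}.
\end{align}

For the second moment, note that $aT'=4(T-1)$ and
$(T_i-T_j)/(y_i-y_j)=-T_iT_j$. Equation~(\ref{gen}) therefore gives the
known identity \cite{ms} $\LL g=-4\sum_iT_i^2-8\sum_{i<j}T_iT_j=-4g^2$.
Hence
\begin{equation}
\av{g^2}=-\frac14\frac{d\av g}{dt}
=\sum_{n<N}\int_0^\infty d\mu(k)\,(2n+1)\,\gamma_{Nn}(k)\,e^{-E_n(k)t}.
\label{g2}
\end{equation}

Finally, $|\Gamma(N+z)|\le\Gamma(N+\frac12)$ and the convexity of
$\ln\Gamma$ show that $0<\gamma_{Nn}(k)\le1$. By Stirling's formula,
$\gamma_{Nn}(k)\to1$ as $N\to\infty$ for fixed $n$ and $k$. At fixed $t>0$,
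dominated convergence thus allows us to put $\gamma_{Nn}=1$ and to sum over
all $n\ge0$ in the limit of Eqs.~(\ref{g1}) and (\ref{g2}). As observed in
Refs.~\cite{fp,frahm}, the resulting expressions are those calculated from
the unitary $\sigma$-model in Ref.~\cite{zirnbauer}.

\section{Summary}
\label{sec:summary}

The determinantal correlations of both ensembles follow from the two rules
(\ref{rule1}) and (\ref{rule2}). Three facts replace the main steps of the
earlier derivation. First, $F_B$ is smooth at coinciding points, so one can
start the process at $\bb=0$ without constructing a Green's function or
taking its limit. Second, $e^{-tA}\Pi_\bb e^{tA}$ is by its form the
identity on $\PP$, so there is no overlap matrix to compute or invert and no
normalization constant to find. Third, Eq.~(\ref{master}) is already the
generating function, so no variables have to be integrated out. A second use
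of the same rules gives the two-time formula, which Ref.~\cite{fp} states
without a detailed proof.

We have treated the exact results of Ref.~\cite{fp}. That paper also draws
approximate consequences from them (the local and global large $N$ forms of
the parametric correlations, and the weak coupling and localized regimes),
and it proposes a heuristic relation between $t$ and the width of the
contact. We have not revisited these. The restriction to $\beta=2$ enters in
Eq.~(\ref{product}), where the factor $2$ of the product rule must equal the
strength of the level repulsion.

\appendix*
\section{Evolution equation from the two matrix models}

We include this derivation so that Eq.~(\ref{evol}) need not be quoted. It
is the usual computation for matrix Jacobi processes \cite{jacobi}, done for
both signs at once. Let $\Sigma=\operatorname{diag}(1_N,-1_N)$, and let
$\Omega$ stand for the unitary matrix $S$ or for the transfer matrix $M$,
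which satisfies $M\Sigma M^\dagger=\Sigma$. The Brownian motion is
$\Omega(t+\delta t)=\Omega(t)e^\xi$, with independent centered Gaussian
increments $\xi$, in the limit $\delta t\to0$. For $S$, $\xi$ is $i$ times a
matrix from the Gaussian unitary ensemble. For $M$, $\xi$ is Hermitian with
vanishing diagonal blocks. In both cases the part $\eta$ of $\xi$ formed by
the two off-diagonal blocks is independent of the rest, and on these blocks
\[
\av{\eta_{ij}\eta_{kl}}=4\sigma\,\delta t\,\delta_{il}\delta_{kj}.
\]

Put $Z=\Omega\Sigma\Omega^{-1}$. Its upper left block is
$H=1+2\sigma\,\Omega_{12}\Omega_{12}^\dagger$, with eigenvalues
$x_i=1+2\sigma y_i$. At $\Omega=1$ we have
$\delta Z=2\eta\Sigma+[\xi,\eta\Sigma]$ to second order in $\xi$. The It\^o
drift and covariance are therefore
\begin{equation}
\av{\delta Z}=8\sigma NZ\,\delta t,\qquad
\av{\delta Z_{ij}\,\delta Z_{kl}}
=8\sigma(Z_{il}Z_{kj}-\delta_{il}\delta_{kj})\,\delta t.
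\end{equation}
These formulas are covariant under conjugation, so they hold at every
$\Omega$. Restricting the indices gives the same formulas for $H$. If the
$x_i$ are distinct, then in an eigenbasis of $H$, to second order,
$\delta x_i=\delta H_{ii}+\sum_{j\ne i}|\delta H_{ij}|^2/(x_i-x_j)$. Hence
\begin{align}
\av{\delta x_i\,\delta x_j}&=8\sigma(x_i^2-1)\,\delta_{ij}\,\delta t,\\
\av{\delta x_i}&=8\sigma\Big(Nx_i+\sum_{j\ne i}\frac{x_ix_j-1}{x_i-x_j}\Big)
\delta t
=8\sigma\Big(x_i+\sum_{j\ne i}\frac{x_i^2-1}{x_i-x_j}\Big)\delta t.
\end{align}
Since $a=\sigma(x^2-1)$ and $\partial_y=2\sigma\partial_x$, this is the
generator (\ref{gen}).

It remains to allow coinciding eigenvalues and unbounded observables. A
symmetric polynomial $F(\yy)$ is a polynomial in the entries of $H$. Its
It\^o drift is also a polynomial in $H$, and equals $\LL F$ when the
spectrum is simple, hence always. A smooth symmetric $F(t,\yy)$ is a limit
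of polynomials symmetric in $\yy$, in the $C^2$ norm on compact boxes. By
Eq.~(\ref{gen}) and the mean value theorem, $\LL F$ is then approximated
uniformly. Thus $F(t,\yy(t))-\int_0^t(\partial_s+\LL)F\,ds$, stopped when
$\rho=1+\sum_iy_i$ reaches any given level, is a martingale. For $S$ no
stopping is needed. For $M$ we have $\LL\rho=4N^2+8N(\rho-1)$ and
$\sum_ia(y_i)\le4\rho^2$, so that $\LL\rho^m\le C_{m,N}\,\rho^m$ for every
integer $m\ge1$. Gronwall's inequality bounds all moments of the stopped
$\rho$, uniformly in the level and on bounded time intervals. The stopping
can therefore be removed when $F$ and $(\partial_t+\LL)F$ are polynomially
bounded. This proves Eq.~(\ref{evol}).

\end{document}
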